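# STABILITY AND INSTABILITY OF RECURSIVE ARMA ESTIMATION WITH EXPANDING TRUNCATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error of a correctly specified ARMA$(p,q)$ model has no false stationary point, but for mixed orders $p,q\ge1$ it has non-compact level sets. We ask whether the recursive prediction error method admits another Lyapunov function, with compact level sets, as the theory of expanding truncations requires. For the plain gradient recursion, $(1,1)$ is the only mixed order at which the answer is yes for every process of that exact order. At every other mixed order, and for every constant positive definite gain, there are open sets of processes and of initial values for which the mean flow reaches a pole-zero cancellation on the unit circle in finite time. For the Gauss–Newton recursion this happens for every process of these orders, from a suitable open set of initial parameters and gain matrices. For $q=1$, large $p$ and an open set of nearly nonstationary processes, the gradient flow fails from white noise, and from every initial value whose autoregressive coefficients have norm at most $2^p/p^2$.

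We transfer these results to the algorithms, for stepsizes $\gamma/n$ and i.i.d. innovations with all moments. The ARMA$(1,1)$ gradient algorithm converges almost surely. An algorithm restarted in one of the sets above, with truncation sets that approach the boundary subexponentially, restarts forever with probability tending to one as its starting index grows.

**Key words.** Stochastic approximation, expanding truncations, Lyapunov function, recursive prediction error method, pole-zero cancellation.

**AMS subject classifications.** 62L20, 62M10, 93E12

## 1. Introduction

A standard way to fit an ARMA$(p,q)$ model on line is to minimize by stochastic approximation the stationary prediction error

$$W(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{A(e^{i\omega})}{C(e^{i\omega})}\Big|^2S(e^{i\omega})\,d\omega,\qquad\theta=(A,C).\tag{1.1}$$

Here $A$ and $C$ are the autoregressive and moving average polynomials, and $S$ is the spectral density of the data. Åström and Söderström [2] proved that, for a correctly specified model, every stationary point of $W$ has the true transfer function. Ljung's theory [12] gives convergence either to a stationary point or to the boundary of the parameter set. Global convergence therefore depends on the boundary alternative.

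That alternative is usually excluded by hypothesis. Gerencsér [7] assumes that the trajectories of the mean flow stay in the truncation domain, and Tadić [14] works on the event that the iterates stay in a compact set. Direct analyses of particular recursions appear in [8], [5] for MA(1) models and in [9] for ARMA models.

Expanding truncations, introduced by Chen and Zhu [6], are designed to remove such hypotheses. Andrieu, Moulines and Priouret [1] prove that they stabilize a recursion with Markovian noise when the mean field has a Lyapunov function with compact level sets. Their Section 6 applies this to the gradient recursion for ARMA$(1,1)$ models, with $W$ as Lyapunov function, and presents the choice of order as a matter of notation. However, $W$ is constant along the line $A=C=1-cz$, which runs to the boundary, so its level sets are not all compact. Does another Lyapunov function exist, and does the order matter?

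We obtain the following answers for $p,q\ge1$.

- For the gradient recursion at order $(1,1)$, a Lyapunov function exists whenever the true pole and zero do not cancel (Theorem 3.1). This supplies the function needed in [1].
- At every other order, for every constant positive definite gain, none exists for an open set of processes (Theorem 4.3).
- At those orders the Gauss–Newton flow has none for any process (Theorem 4.4).
- For $q=1$, $p$ large and suitable processes, the gradient flow fails from white noise and from an exponentially large ball around it (Theorem 5.1).

In each negative result the flow leaves the invertibility region in finite time, and it still does so under small perturbations. Section 6 deduces the consequences for the truncated algorithms.

Related phenomena are known in other problems. In rational $H^2$ approximation, the gradient flow of a concentrated criterion can meet the boundary, where the degree drops [3]. In output estimation, gradient descent can fail at non-minimal stationary points [15]. Algorithms that forbid cancellations face Brockett's topological obstruction [4]. Positive results include [10], under a positive-real type condition, and [13], for a Kalman gain with known dynamics. In our setting the model is exact, interior cancellations are allowed, and there is no false stationary point. We know of no earlier proof that the boundary alternative occurs in this setting.

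## 2. Model and algorithms

Let $\mathcal S_m$ be the set of real polynomials $1+b_1z+\dots+b_mz^m$ with no zero in the closed unit disc. We identify $A$ and $C$ with their coefficient vectors $a\in\mathbb R^p$ and $c\in\mathbb R^q$. Throughout $p,q\ge1$, and

$$\Theta=\mathcal S_p\times\mathcal S_q\ \subset\ \Theta^+=\mathbb R^p\times\mathcal S_q .$$

We write $\oint$ for the mean over the unit circle and $\|\cdot\|$ for the associated $L^2$ norm. On polynomials this is the Euclidean norm of the coefficients. The letter $K$ denotes a constant that may change from line to line.

**(H1)** The observations are stationary and satisfy $Z_n+\sum_ja_j^*Z_{n-j}=V_n+\sum_jc_j^*V_{n-j}$, with $\theta_*=(A_*,C_*)\in\Theta$. The $V_n$ are i.i.d. and centred, with variance $\sigma^2>0$ and moments of all orders.

Thus $S=\sigma^2|C_*/A_*|^2$. The autocovariances are denoted $r_j$. The prediction error and its gradient are computed by

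$$\begin{gathered}\varphi_n=(Z_{n-1},\dots,Z_{n-p},-\varepsilon_{n-1},\dots,-\varepsilon_{n-q})^\top,\\ \varepsilon_n=Z_n+\theta_{n-1}^\top\varphi_n,\qquad\psi_n=\varphi_n-\sum_jc_{j,n-1}\psi_{n-j}.\end{gathered}\tag{2.1}$$

When $\theta$ is frozen, the stationary mean of $2\psi_n\varepsilon_n$ is $\nabla W(\theta)$. That of $2\psi_n\psi_n^\top$ is the matrix $G(\theta)$ of the quadratic form

$$(\delta A,\delta C)\mapsto2\oint\big|(C\,\delta A-A\,\delta C)/C^2\big|^2S.\tag{2.2}$$

Let $\gamma_n=\gamma/n$ with $\gamma>0$. We study the gradient recursion with a symmetric positive definite gain $M$, and the Gauss–Newton recursion:

$$\theta_n=\theta_{n-1}-2\gamma_nM\psi_n\varepsilon_n,\tag{G}$$

$$\theta_n=\theta_{n-1}-2\gamma_nR_{n-1}^{-1}\psi_n\varepsilon_n,\qquad R_n=R_{n-1}+\gamma_n(2\psi_n\psi_n^\top-R_{n-1}).\tag{GN}$$

Write $\vartheta=\theta$ for (G), and $\vartheta=(\theta,R)$ with $R$ positive definite for (GN). The domain $\mathcal D$ of $\vartheta$ is defined by $\theta\in\Theta$. All negative results hold equally if it is defined by $\theta\in\Theta^+$. Let $\mathcal K_\kappa\subset\operatorname{int}\mathcal K_{\kappa+1}$ be compact sets with union $\mathcal D$.

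**Algorithm 1.**

1. At time $n_0$, set $\kappa=0$, choose $\vartheta_{n_0}\in\mathcal K_0$, and set the stored values of $\varepsilon$ and $\psi$ to zero.
2. At time $n>n_0$, compute a candidate by (G) or (GN).
3. Accept it if it lies in $\mathcal K_\kappa$ and within distance $n^{-1/2}$ of $\vartheta_{n-1}$.
4. Otherwise restart: increase $\kappa$ by one, choose $\vartheta_n\in\mathcal K_0$ by any rule, and set the stored values of $\varepsilon$ and $\psi$ to zero.

This is the scheme of [1] with $\phi\equiv1$, except that a restart does not alter the observations. A *run* is the stretch between two restarts.

**Definition 2.1.** An *$\eta$-solution* is an absolutely continuous path with $\theta\in\Theta^+$ (and $R$ positive definite) such that

$$\dot\theta=-M(\nabla W+e),\qquad\text{respectively}\qquad\dot\theta=-R^{-1}(\nabla W+e),\quad\dot R=G-R+\tilde e,$$

where $|e(t)|,|\tilde e(t)|\le\eta$. A set is *trapped* if, for some $T,\eta>0$, no $\eta$-solution starting in it exists on the whole of $[0,T]$.

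Condition (A1) of [1] asks for a $C^1$ function with compact level sets that strictly decreases along the mean flow outside one of them. It confines every trajectory to a compact set. Hence *a nonempty trapped subset of $\mathcal D$ rules out (A1), for every choice of Lyapunov function.*

For (G), an exact trajectory from a trapped set has finite lifetime and satisfies $\int|\dot\theta|^2dt<\infty$. It therefore converges to a point where $C$ has zeros on the unit circle. Since $W$ stays bounded, Fatou's lemma shows that $A$ cancels these zeros.

## 3. A Lyapunov function for the order (1,1)

If $\Phi$ is a smooth even function on the circle with Fourier coefficients $\phi_j$, the Poisson formula gives, for $|c|<1$,

$$\oint\frac{\Phi}{|1-cz|^2}=\frac{\Phi(1)}{1-c^2}-\frac2{1+c}\sum_{j\ge1}\phi_j(1+c+\dots+c^{j-1}).\tag{3.1}$$

When the $\phi_j$ decay geometrically, the last term is smooth across $c=1$.

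We also use Kurzweil's converse theorem [11]. Suppose an asymptotically stable equilibrium of a smooth field on an open set attracts the whole set. Then there is a smooth $w\ge0$ with compact level sets that vanishes only at the equilibrium and has a negative derivative along the field elsewhere.

**Theorem 3.1.** *Let $p=q=1$ and $A_*\ne C_*$. Then $\theta_*$ is globally asymptotically stable in $\Theta$ for $\dot\theta=-\nabla W$. There is a smooth $w:\Theta\to[0,\infty)$ with compact level sets, vanishing only at $\theta_*$, such that $\nabla w\cdot\nabla W>0$ off $\theta_*$.*

*Proof.* Write $A=1-az$ and $C=1-cz$. Then

$$W=r_0+2(c-a)F(c)+(c-a)^2U(c),\qquad F(c)=\sum_{j\ge1}c^{j-1}r_j=\frac{r_1}{1-a_*c},\qquad U(c)=\oint\frac S{|C|^2}.$$

We have $r_1\neq0$ because $a_*\ne c_*$. By (3.1), $U\asymp(1-c)^{-1}$ and $U'\asymp(1-c)^{-2}$ as $c\to1$. The derivative $\partial_aW=2\oint(a-\operatorname{Re}z)S/|C|^2$ has the sign of $a$ when $|a|=1$. So a trajectory cannot leave $\Theta$ through these two sides.

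Put $\ell=2-a-c$ and $\mathcal U=\Theta\cap\{\ell<\delta\}$, with $\delta$ small. In $\mathcal U$,

$$\dot\ell=(\partial_a+\partial_c)W=2(c-a)F'+(c-a)^2U'\ \ge\ -F'^2/U'\ \ge\ -K\ell^2.\tag{3.2}$$

Moreover $|\nabla W|$ is bounded below on $\mathcal U$. Indeed, if $|\partial_aW|=2|F+(c-a)U|\le|F|$, then $|c-a|\ge|F|/(2U)$. In that case $(c-a)^2U'$ is bounded below, while $(c-a)F'=O(\delta)$.

Since $\dot W=-|\nabla W|^2$, a trajectory spends a finite total time in $\mathcal U$. By (3.2), $1/\ell$ stays bounded. The corner $(-1,-1)$ is handled by symmetry. At all other points of the sides $c=\pm1$, $W$ tends to infinity. So $c$ stays in a compact subset of $(-1,1)$, and by the sign of $\partial_aW$ so does $a$.

The trajectory thus converges to the set of stationary points, which is $\{\theta_*\}$ by [2]. This point is a strict minimum and hence stable. Kurzweil's theorem provides $w$. ∎

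## 4. Boundary traps for the other orders

Fix $(A_1,C_1)\in\mathcal S_{p-1}\times\mathcal S_{q-1}$ and define

$$\bar\theta=\big((1-z)A_1,(1-z)C_1\big),\qquad v=\frac{C(1)}{C_1(1)},\qquad u=\frac{A(1)}{A_1(1)}-v,\qquad f=\frac{A_1(1)^2}{C_1(1)^2}S(1).$$

Near $\bar\theta$, the set $\Theta^+$ is the half-space $v>0$. Let $W_1$ be the criterion (1.1) of orders $(p-1,q-1)$ for the same $S$. Unless stated otherwise, it and its differential are evaluated at $(A_1,C_1)$.

**Lemma 4.1.** *Near $\bar\theta$ we have $W=\Lambda(\theta)\,u^2/v+J(\theta)$, where $\Lambda$ and $J$ are smooth across $v=0$, jointly in $(\theta,\theta_*)$. At $\bar\theta$, $\Lambda=f/2$ and*

$$dJ[zA_1,zC_1]=0,\qquad dJ[zA_1,0]=f-W_1,\qquad dJ[(1-z)\alpha,(1-z)\beta]=dW_1[\alpha,\beta].\tag{4.1}$$

*Proof.* Factor $C=(1-\lambda z)C_2$, where $(\lambda,C_2)$ is smooth in $\theta$ and equals $(1,C_1)$ at $\bar\theta$. Apply (3.1) to $\Phi=|A/C_2|^2S$. The series is smooth, and the first term is

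$$\frac{S(1)A(1)^2}{(1+\lambda)C_2(1)C(1)}=\Lambda\frac{(u+v)^2}v=\Lambda\frac{u^2}v+\Lambda(2u+v),$$

with $\Lambda$ smooth and $\Lambda(\bar\theta)=f/2$. Letting $\lambda\uparrow1$ shows that $J((1-z)A_2,(1-z)C_2)=W_1(A_2,C_2)$, which gives the third identity.

At $\theta=\bar\theta+u(zA_1,0)+v(zA_1,zC_1)$ we have

$$W=\oint\Big|1+\frac{uz}{1-(1-v)z}\Big|^2\Big|\frac{A_1}{C_1}\Big|^2S .$$

At $u=0$ this equals $W_1$. Its $u$-derivative there is $2\sum_{j\ge1}(1-v)^{j-1}\phi_j$, where the $\phi_j$ are now the Fourier coefficients of $|A_1/C_1|^2S$. This tends to $f-W_1$ as $v\to0$. ∎

### 4.1. Constant gains

Let $\mathcal N=\{du=dv=0\}$, the space of tangent vectors of the form $(1-z)(\alpha,\beta)$. Let $\mathcal N^\perp$ be its orthogonal complement for the scalar product defined by $M^{-1}$. Let $(n_u,n_v)$ be the basis of $\mathcal N^\perp$ dual to $(du,dv)$, and put $g_u=dJ[n_u]$ and $g_v=dJ[n_v]$ at $\bar\theta$.

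**Proposition 4.2.** *If $g_u^2<2fg_v$, then a neighbourhood of $\bar\theta$ in $\Theta^+$ is trapped for (G). The same neighbourhood serves for all true parameters close to $\theta_*$.*

*Proof.* Let $n=un_u+vn_v$ and $\Delta^2=n^\top M^{-1}n$. Along an $\eta$-solution, $\Delta\dot\Delta=-n\cdot(\nabla W+e)$. Since $u^2/v$ is homogeneous of degree one,

$$n\cdot\nabla W=\big(\tfrac f2+o(1)\big)\frac{u^2}v+(g_u+o(1))u+(g_v+o(1))v$$

as $\theta\to\bar\theta$ and the true parameter tends to $\theta_*$. By hypothesis this is at least $2\epsilon(u^2/v+v)$ on some neighbourhood, with $\epsilon>0$. Also $u^2/v+v\ge\max(2|u|,v)\ge\Delta/K$. For small $\eta$ we obtain

$$\Delta\dot\Delta\le-\epsilon(u^2/v+v)\le-\epsilon\Delta/K .$$

So the path can remain in this neighbourhood only for a time $O(\Delta(0))$, during which $\int u^2/v\,dt=O(\Delta(0)^2)$.

The $M^{-1}$-orthogonal projection onto $\mathcal N$ annihilates $M\nabla u$ and $M\nabla v$. Hence $\theta-n$ has speed $O(1+u^2/v)$ and moves by $O(\Delta(0))$ in total. A path that starts close enough to $\bar\theta$ therefore cannot leave the neighbourhood, and its lifetime is $O(\Delta(0))$. ∎

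**Theorem 4.3.** *Let $p+q\ge3$ and let $M$ be any symmetric positive definite matrix. There is a nonempty open subset of $\Theta$ that is trapped for (G) for all $\theta_*$ in a nonempty open subset of $\Theta$.*

*Proof.* We first choose $\bar\theta$. The vectors $(zA_1,zC_1)$, with $A_1,C_1$ coprime and of exact degrees $p-1$ and $q-1$, span the hyperplane $\mathcal H=\{a_1=c_1\}$. This has dimension at least two.

Let $E_\pm$ be the plane spanned by the gradients of $A(\pm1)$ and $C(\pm1)$. Since $\max(p,q)\ge2$, we have $E_+\ne E_-$. So $\mathcal H$ is not contained in both $ME_+$ and $ME_-$. Replacing $z$ by $-z$ if necessary, we may assume $\mathcal H\not\subset ME_+=\mathcal N^\perp$.

Choose $(A_1,C_1)$ as above with $(zA_1,zC_1)\notin\mathcal N^\perp$, and write

$$n_u=(zA_1,0)+(1-z)(\alpha_u,\beta_u),\qquad n_v=(zA_1,zC_1)+(1-z)(\alpha_v,\beta_v).$$

Then $(\alpha_v,\beta_v)\neq0$. Both polynomials vanish at $0$, so coprimeness and the exact degrees imply that $\chi=\alpha_v/A_1-\beta_v/C_1$ is not identically zero. By (4.1),

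$$g_u=f-W_1+dW_1[\alpha_u,\beta_u],\qquad g_v=2\oint|A_1/C_1|^2S\operatorname{Re}\chi .\tag{4.2}$$

We next choose the process. Let $S_0$ be the spectral density with parameter $(A_1-\epsilon\alpha_v,C_1-\epsilon\beta_v)$. Then

$$|A_1/C_1|^2S_0=\sigma^2\big(1+2\epsilon\operatorname{Re}\chi+O(\epsilon^2)\big),\qquad\oint\operatorname{Re}\chi=0 .$$

For a small fixed $\epsilon>0$ and $S=S_0$, both $g_v$ and $f_0:=W_1-dW_1[\alpha_u,\beta_u]=\sigma^2+O(\epsilon)$ are therefore positive.

One pole and one zero remain free. Put

$$S=S_0\,\frac{|1-(1-\varsigma\ell)z|^2}{|1-(1-\ell)z|^2}.$$

The last factor equals $\varsigma^2$ at $z=1$, so we can choose $\varsigma>0$ to make $f=f_0$. As $\ell\downarrow0$, this factor stays bounded and tends to $1$ for $z\ne1$. By dominated convergence in (4.2), $g_u\to0$ while $g_v$ has a positive limit. Proposition 4.2 applies for small $\ell$. ∎

Theorems 3.1 and 4.3 show that, for $M=I$ and $p,q\ge1$, condition (A1) can be met for every process of exact order $(p,q)$ if and only if $p=q=1$.

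*Example.* Let $M=I$ and $A_1=C_1=1$, and put $F_m=m^{-1}\operatorname{Var}(Z_1+\dots+Z_m)$. Then (4.1) gives $g_u=S(1)-F_p$ and $g_v=F_q-F_p$. Fit an ARMA$(1,2)$ model to $Z_n=0.2Z_{n-1}+V_n+0.5V_{n-1}$ with $\sigma=1$. We find $g_u^2\approx4.02$ and $2fg_v\approx5.64$. So this process and all nearby ARMA$(1,2)$ processes have a trap.

### 4.2. The Gauss–Newton gain

Under (GN) the matrix $R$ grows near the boundary and slows the approach. The following result shows that this does not always suffice.

**Theorem 4.4.** *Let $p+q\ge3$. For every $\theta_*\in\Theta$, some nonempty open set of pairs $(\theta,R)$, with $\theta\in\Theta$ and $R$ positive definite, is trapped for (GN).*

*Proof.* The function $W_1$ is not constant. It is strictly convex in $A_1$ if $p\ge2$, and unbounded if $q\ge2$. Choose $(A_1,C_1)$ with $dW_1\ne0$. Complete $n=(u,v)^\top$ to affine coordinates $(\xi,n)$, and split $R$ and $G$ into blocks accordingly. By (4.1), $\nabla_\xi J(\bar\theta)\neq0$. So there is a matrix $B$ with

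$$\nabla_nJ(\bar\theta)-B\,\nabla_\xi J(\bar\theta)=(0,f/2)^\top .$$

Put $s=u/v$, and let $\theta\to\bar\theta$ with $|s|\le2$. By Lemma 4.1, $\nabla W$ stays bounded and

$$\nabla_nW-B\nabla_\xi W=f\,g(s)+o(1),\qquad g(s)=\big(s,\tfrac12(1-s^2)\big)^\top .$$

On the circle, $|A|\le K(v+|1-z|)$ and $|C|\asymp v+|1-z|$. So $(C\,\delta A-A\,\delta C)/C^2$ is bounded for directions in $\mathcal N$, and is $O(1/(v+|1-z|))$ in general. Hence $G_{11}=O(1)$ and $G_{21}=O(\log(1/v))$.

For the last block, substitute $z=e^{iv\omega}$ in (2.2). By dominated convergence, the form of $vG_{22}$ is, up to $o(1)$,

$$\frac f\pi\int_{\mathbb R}\Big|\frac{\delta u}{1-i\omega}-\frac{s\,\delta v}{(1-i\omega)^2}\Big|^2d\omega .$$

That is,

$$vG_{22}=f\,\Gamma(s)+o(1),\qquad\Gamma(s)=\begin{pmatrix}1&-s/2\\-s/2&s^2/2\end{pmatrix}.$$

Along an $\eta$-solution, define $m$ by $\dot m=1/v$ and $m(0)=m_0$. Put $P=R_{22}/(fm)$ and $\tau=\log(m/m_0)$, so that $dt=mv\,d\tau$. With $(b_1,b_2)=\nabla W+e$, block inversion gives

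$$\dot n=-(R_{22}-R_{21}R_{11}^{-1}R_{12})^{-1}(b_2-R_{21}R_{11}^{-1}b_1),\qquad\dot\xi=-R_{11}^{-1}(b_1+R_{12}\dot n).$$

Let primes denote $d/d\tau$. For $(s,P)$ near $(1,\Gamma(1))$ it follows that

$$s'=-(1,-s)P^{-1}g(s),\qquad P'=\Gamma(s)-P,\qquad v'/v=-(0,1)P^{-1}g(s),\tag{4.3}$$

up to errors. These errors are uniformly small when $(\theta,R_{11},R_{21})$ is near $(\bar\theta,I,B)$ and $1/m_0$, $mv$ and $\eta$ are small.

The point $(s,P)=(1,\Gamma(1))$ is an equilibrium of the first two equations. There $P^{-1}g=(2,2)^\top$, so $v'/v=-2$. The linearization is

$$\delta s'=-4(\delta P_{21}+\delta P_{22}),\qquad\delta P'=\frac{d\Gamma}{ds}(1)\,\delta s-\delta P .$$

With $\zeta=\delta P_{21}+\delta P_{22}$ we get $\zeta'=\delta s/2-\zeta$. The eigenvalues are therefore $-1$, $-1$ and the roots of $\lambda^2+\lambda+2$, all with negative real part. A quadratic Lyapunov function gives a small ellipsoid $\mathcal E$ about the equilibrium that is invariant under all sufficiently small errors, and in which $v'/v\le-3/2$.

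Fix $m_0$ large and $\eta$ small. Start with $(s,P)\in\operatorname{int}\mathcal E$, with $(\theta,R_{11},R_{21})$ close to $(\bar\theta,I,B)$, and with $0<v<v_0$. These conditions define an open set. On it $R$ is positive definite, and $\theta\in\Theta$ because $u+v>0$.

While the errors remain small, $v\le v_0e^{-3\tau/2}$ and $mv\le m_0v_0e^{-\tau/2}$. Hence $t\le2m_0v_0$. During this time $(\xi,R_{11},R_{21})$ moves by at most

$$K\int\log(1/v)\,dt\le K\int mv^{3/4}\,d\tau\le Km_0v_0^{3/4}.$$

For $v_0$ small, the errors therefore remain small as long as the path exists. Its lifetime is at most $2m_0v_0$. ∎

The initial matrix $R$ is part of this construction. We make no claim for a prescribed choice such as $R=I$, nor for (GN) at order $(1,1)$.

## 5. Failure from white noise

The traps of Section 4 lie near the boundary, so one might hope to avoid them by restarting well inside $\Theta$. For large $p$ this can fail as well.

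**Theorem 5.1.** *Let $q=1$, $M=I$ and $\rho=199/201$. There is $p_0$ such that, for every $p\ge p_0$ and every $\theta_*\in\Theta$ sufficiently close to $\big((1+z)^{p-2}(1-\rho z^2),\,1\big)$, the set $\{|a|\le2^p/p^2\}\times\mathcal S_1$ is trapped for (G).*

This set contains white noise. For any fixed $r<1$ and $p$ large, it also contains every model whose autoregressive poles have modulus at most $r$, since then $|a|\le(1+r)^p$.

The mechanism is as follows. The flow first learns the factor $(1+z)^{p-2}$ with nearly the smallest possible coefficients. This places the other two zeros of $A$ near $1$, and the zero of $C$ then moves there too. One zero of $A$ and the zero of $C$ reach the circle before the second zero of $A$ has moved away.

*Proof.* Put $k=p-2$, $C=1-cz$ and $v=1-c$. Factor $A_*=DA_2$, with $D\in\mathcal S_k$ close to $(1+z)^k$ and $A_2$ close to $1-\rho z^2$. Changing $\sigma$ only rescales time and $\eta$. So we may assume

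$$S=|H/D|^2,\qquad H=\sqrt{\tfrac{1-\rho^2}2}\,\frac{C_*}{A_2}\ \text{ close to }\ H_0=\sqrt{\tfrac{1-\rho^2}2}\,\frac1{1-\rho z^2}.$$

With $b=|1-z|^2$, we have $\oint|H_0|^2=1/2$, $\oint b|H_0|^2=1$ and $H_0(1)^2=100$.

In this proof $K$ is independent of $k$. We write $o^*(1)$ for quantities that tend to zero, at fixed $k$, as $(D,H,\eta)\to((1+z)^k,H_0,0)$. The symbols $o$ and $O$ refer to $k\to\infty$, with the $o^*(1)$ terms made as small as needed for each $k$.

Suppose that an $\eta$-solution starting in the stated set exists on $[0,4^k]$. It satisfies

$$\dot W\le-(1-\eta)|\nabla W|^2+\eta.\tag{5.1}$$

*Step 1: coordinates.* Let $d_x=Dz(1+z)/2$ and $d_y=Dz(1-z)/2$. Write uniquely

$$A=DQ+E,\qquad Q=(1-z)^2+x\,\frac{z(1+z)}2+y\,\frac{z(1-z)}2,\qquad E(0)=0,\quad E\perp d_x,d_y .$$

For $z=e^{i\omega}$ we have $Qz^{-3/2}=(x-b)\cos\frac\omega2-i(y-b)\sin\frac\omega2$. Hence

$$|Q|^2=\tfrac{4-b}4(x-b)^2+\tfrac b4(y-b)^2.\tag{5.2}$$

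It follows that $d_x\perp d_y$. With $m_x=\|d_x\|^2$ and $m_y=\|d_y\|^2$, it also follows that

$$a\cdot d_x=m_x(x-x_0),\qquad a\cdot d_y=m_y(y-y_0),$$

where $x_0$ and $y_0$ are the means of $b$ under the weights $(4-b)|D|^2$ and $b|D|^2$.

Under the weight $|1+z|^{2k}$, the variable $b/4$ has law Beta$(\frac12,k+\frac12)$. So, up to $o^*(1)$,

$$m_y=\frac1{2k+2}\binom{2k}k\asymp4^kk^{-3/2},\qquad m_x=(2k+1)m_y,\qquad x_0=\frac2{k+2},\qquad y_0=\frac6{k+2}.$$

The bound on $a(0)$ gives $x(0)=x_0+O(k^{-7/4})$ and $y(0)=O(1/k)$. Subscripts on $W$ will denote partial derivatives at fixed $E$. Then

$$m_x\dot x=-W_x+o^*(1),\qquad m_y\dot y=-W_y+o^*(1),\qquad|\nabla W|^2\ge\frac{W_x^2}{m_x}+\frac{W_y^2}{m_y}+W_v^2.\tag{5.3}$$

*Step 2: the initial layer.* The polynomial $A^\circ=D(1-z^2)$ satisfies $W(A^\circ,C)\le K$ for all $|c|<1$. Since $W$ is convex in $A$,

$$\tfrac d{dt}\|A-A^\circ\|^2\le-2W+K+2\eta\|A-A^\circ\| .$$

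As $\|A(0)-A^\circ\|^2\le K4^k$, we get $\int_0^{4^k}W\,dt\le K4^k$.

Let $\mathsf e=AH/(DC)$, so that $W=\|\mathsf e\|^2$, and let $\Pi=(1-c^2)\oint|\mathsf e/C|^2$. Differentiation gives $cW_c=\Pi-W$. Hence $\frac12\frac d{dt}c^2=W-\Pi+O(\eta)$, and so $\int_0^{4^k}\Pi\,dt\le K4^k$. By Poisson's formula, $|\mathsf e(c)|^2\le\Pi$.

Both $W_x$ and $W_y$ have the form $2\langle\mathsf e,h/C\rangle$, with $h=Hz(1\pm z)/2$. The function $(h-h(c))/C$ is bounded by $K$, because $|z-c|=|C(z)|$ on the circle. Also $\langle\mathsf e,1/C\rangle=\mathsf e(c)$. Thus $W_x^2+W_y^2\le K(W+\Pi)$.

Set $t_0=4^kk^{-6}$. By (5.3) and Cauchy–Schwarz, $m_xx$ and $m_yy$ vary by at most $K4^kk^{-3}$ on $[0,2t_0]$. Hence, on that interval,

$$x=(2+o(1))/k,\qquad y=O(1/k).\tag{5.4}$$

By (5.1), $W\le Kk^6$ for $t\ge t_0$. By (5.1) again, some $t_1\in[t_0,2t_0]$ has $|\nabla W(t_1)|^2\le Kk^{12}4^{-k}$.

*Step 3: reduction to three variables.* Define

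$$\mu=\Big\|\frac{HE}D\Big\|^2,\qquad\tilde x=\frac{H(1)}{10}\Big(x+\frac{E(1)}{D(1)}\Big),\qquad\mathcal J(x,y,c)=\oint\frac{|QH_0|^2-100x^2}{|C|^2}.$$

The next lemma is proved in Appendix A.

**Lemma 5.2.** *Fix $k$. The following holds uniformly on sets where $|x|,|y|\le1$ and $W$ is bounded. The quantity $1+c$ stays bounded below, $\mu$ stays bounded, $E=o^*(1)$, and*

$$W=\frac{100\,\tilde x^2}{1-c^2}+\mathcal J(x,y,c)+\frac\mu{(1+c)^2}+o^*(1).\tag{5.5}$$

*The first derivatives of the remainder in $x$, $y$ and $c$ are also $o^*(1)$. If moreover $|\nabla W|\le1$, then $\mu=o^*(1)$.*

In particular $\tilde x=x+o^*(1)$. By (3.1), $\mathcal J$ is smooth across $v=0$. To expand it, write $|QH_0|^2-100x^2=b\,\Phi_1$. By (5.2),

$$\Phi_1=|H_0|^2\big\{b(1-\tfrac y2)+\tfrac{y^2}4-\tfrac x2(4-b)\big\}+O(x^2).$$

Since $|C|^2=v^2+cb$,

$$\mathcal J=\frac1c\oint\Phi_1-\frac{v^2}c\oint\frac{\Phi_1}{|C|^2}=(1+v)\oint\Phi_1-\frac v2\Phi_1(1)+O(v^2).$$

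This yields the Taylor expansion

$$\mathcal J=J_0(y)-\frac x2+J_1(y)v+O(x^2+v^2),\qquad J_0=1-\frac y2+\frac{y^2}8,\quad J_1=1-\frac y2-\frac{99y^2}8.\tag{5.6}$$

We follow the excess $\Psi=W-J_0(y)$. For $-\frac1{100}\le y\le\frac15$ we have $\frac25\le J_1\le1.01$ and $J_1'\le0$. Also $50\tilde x^2/v+v/5\ge6|\tilde x|$. So there is $\delta>0$, independent of $k$, such that for these $y$ and for $|x|+v\le\delta$,

$$\Psi\ge\tfrac1{10}(|x|+v+\mu)-o^*(1).\tag{5.7}$$

*Step 4: the state at time $t_1$.* At this time $\mu=o^*(1)$ and $W_c=o(1)$. Let $W^0=\|QH_0/C\|^2$. Summing the Fourier series gives

$$W^0(0,0,c)=\frac1{1+c}\cdot\frac{3+\rho-(1+3\rho)c}{1-\rho c^2}.$$

The derivative of the second factor has the sign of $2\rho(3+\rho)c-(1+3\rho)(1+\rho c^2)$. On $[-1,1]$ this expression increases to $-(1-\rho)^2$. So the second factor decreases to $2$, and $W^0_c(0,0,c)\le-\frac12$.

By (3.1) with $z$ replaced by $-z$, $W^0_c\to-\infty$ as $c\to-1$, uniformly for small $(x,y)$. Hence, for any fixed $\epsilon>0$ and large $k$, (5.4) gives $W^0_c\le-\frac14$ on $-1<c\le1-\epsilon$. In that range $W_c=W^0_c+o^*(1)$ by Lemma 5.2. Therefore $v(t_1)=o(1)$.

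The relation $W_c=o(1)$ now reads $50\tilde x^2/v^2=1+o(1)$. Substituting this in (5.5)–(5.6) and using (5.4), we obtain

$$k\Psi(t_1)=2\big(\sqrt{200}-\tfrac12\big)+o(1)<27.3 .\tag{5.8}$$

*Step 5: exhaustion of the excess.* Follow the path from $t_1$ for as long as $-\frac1{100}<y<\frac15$, $|x|+v<\delta$ and $k\Psi<28$. By (5.7), $|x|+v+\mu=O(1/k)$ there. With $s=\tilde x/v$, Lemma 5.2 and (5.6) give

$$\begin{aligned}W_v&=-50s^2(1+o(1))+J_1(y)+o(1),\\ W_x&=100s(1+o(1))-\tfrac12+o(1),\\ W_y&=J_0'(y)+J_1'(y)v+O(k^{-2}).\end{aligned}$$

In the time $\tau=t/m_y$ we have $dy/d\tau=\frac12-\frac y4+o(1)$. So $y$ increases, at a rate between $0.44$ and $\frac12+o(1)$. By (5.1) and (5.3),

$$\frac{d\Psi}{d\tau}\le-(1-\eta)\Big(\frac{m_y}{m_x}W_x^2+m_yW_v^2\Big)-W_y(W_y-J_0')+o^*(1).$$

Since $W_y<0$ and $J_1'\le0$, the term $-W_y(W_y-J_0')$ is at most $O(k^{-2})$.

If $|W_v|\ge1/k$, then $m_yW_v^2$ is exponentially large. Otherwise $50s^2=J_1+o(1)$, so that $|W_x|\ge\sqrt{200J_1}-\frac12-o(1)$ and $W_x^2\ge200J_1-14-o(1)$. In both cases

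$$k\,\frac{d\Psi}{dy}\le-\big(200J_1(y)-14\big)+o(1)<0 .$$

The only constraint that can be reached is therefore $y=\frac15$. It is reached before time $t_1+m_y/2<4^k$. At that time, by (5.8),

$$k\Psi\le27.3-\int_0^{1/5}(200J_1-14)\,dy+o(1)=27.3-28.6+o(1).$$

This contradicts (5.7) for large $k$. ∎

The proof gives no explicit value of $p_0$.

## 6. Control of the noise and behaviour of the algorithms

Let $\mathcal D_\delta$ be the set where $|a|\le1/\delta$ and $|C|\ge\delta$ on the closed unit disc. For (GN) we also require $\delta I\le R\le I/\delta$.

**(H2)** $\mathcal K_\kappa\subset\mathcal D_{\delta_\kappa}$, with $\log(1/\delta_\kappa)=o(\kappa)$.

The sets used in [1, Section 6] have $\delta_\kappa\asymp1/\kappa$ and satisfy (H2). An unsuccessful run must be followed to the edge of its own truncation set, so we need an averaging estimate that is polynomial in $\delta$. It is proved in Appendix B.

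**Lemma 6.1.** *Assume (H1). There are $\nu>0$ and an almost surely finite random time $N$, neither depending on $n_0$, with the following properties.*

*(i) Consider a run started at time $m\ge N$, up to and including the first candidate that is rejected or lies outside $\mathcal D_{m^{-\nu}}$. Its increments are smaller than $n^{-1/2}$. The candidate of index $n$ lies within $n^{-1/2}$ of $\vartheta(\gamma_{m+1}+\dots+\gamma_n)$, where $\vartheta(\cdot)$ is an $m^{-\nu}$-solution started at $\vartheta_m$.*

*(ii) Almost surely, a run that never ends has the same tracking property from every sufficiently large time $m$ onwards.*

**Theorem 6.2.** *Assume (H1), and consider Algorithm 1 with any restart rule.*

*(i) For (G) with $p=q=1$, $M=I$, $\mathcal D=\Theta$ and $A_*\ne C_*$, almost surely the number of restarts is finite and $\theta_n\to\theta_*$.*

*(ii) For (G) or (GN), assume (H2) and that $\mathcal K_0$ is trapped. Then the probability of infinitely many restarts tends to one as $n_0\to\infty$.*

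*Proof.* (i) Take $w$ from Theorem 3.1, and choose $L>0$ with $\mathcal K_0\subset\{w\le L\}$. For small $\eta$, no $\eta$-solution leaves $\{w\le L\}$.

Suppose there are infinitely many restarts. Then some run starts at an arbitrarily large time $m$, with $\{w\le L+1\}\subset\mathcal K_\kappa\cap\mathcal D_{m^{-\nu}}$. By Lemma 6.1(i) that run never ends, a contradiction.

The last run stays in a compact set. By Lemma 6.1(ii), it is eventually tracked by $\eta$-solutions with $\eta$ arbitrarily small. Given $\epsilon>0$ and $\eta$ small enough, $w$ decreases at a fixed rate along them while $w\ge\epsilon$. Hence $w(\theta_n)\to0$.

(ii) Let $d>0$ be the distance from $\mathcal K_0$ to the complement of $\mathcal K_1$. There is $\tau>0$ such that no $1$-solution from $\mathcal K_0$ moves a distance $d/2$ within time $\tau$. Work on the event $\{N\le n_0\}$, with $n_0$ large. We show by induction that run $\kappa$ starts at a finite time $m_\kappa\ge n_0e^{(\kappa-1)\tau/\gamma}$.

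Assume this for run $\kappa$. By (H2), $\delta_\kappa\ge m_\kappa^{-\nu}$ as soon as $n_0$ exceeds a constant independent of $\kappa$. So Lemma 6.1(i) covers the whole run. Since $\mathcal K_0$ is trapped and $\sum\gamma_n=\infty$, the run ends. It can only end by an exit from $\mathcal K_\kappa$.

For $\kappa\ge1$ such an exit takes time at least $\tau$, so $\gamma\log(m_{\kappa+1}/m_\kappa)\ge\tau$. For $\kappa=0$ the required bound $m_1\ge n_0$ is trivial. This completes the induction. Finally, $\mathbb P(N\le n_0)\to1$. ∎

Part (ii) applies whenever $\mathcal K_0$ is a compact subset of one of the sets constructed in Theorems 4.3, 4.4 and 5.1. The estimate then returns infinitely often to a compact set that does not contain $\theta_*$, so it is not strongly consistent.

## Appendix A. Proof of Lemma 5.2

All limits are taken as $(D,H)\to((1+z)^k,H_0)$. Put $Y=HE/D$. Since $\|QH+Y\|\le2\sqrt W$, both $\mu=\|Y\|^2$ and $\|E/D\|$ are bounded.

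Suppose that $\|E\|$ stays bounded below along a sequence, and let $E_\infty$ be a limit point of $E/\|E\|$. By Fatou's lemma, $E_\infty/(1+z)^k\in L^2$. So $E_\infty$ is divisible by $z(1+z)^k$, and it lies in the span of the limits of $d_x$ and $d_y$. It is also orthogonal to them, a contradiction. Hence $E\to0$.

It follows that $Y\to0$ with all its derivatives, locally uniformly away from $z=-1$. Being bounded in $L^2$, $Y$ also tends to zero in $L^1$. If $c\to-1$ along a sequence, then $|Q(-1)|=|4-y|\ge3$ and Fatou's lemma would give $W\to\infty$. So $1+c$ is bounded below.

Let $\Phi=|QH+Y|^2$, so that $\Phi(1)=100\tilde x^2$. Let $\Xi=\Phi-|QH_0|^2$. Take a smooth even cutoff $\chi$ equal to $1$ near $z=1$ and to $0$ near $z=-1$. Then

$$W-\frac{100\tilde x^2}{1-c^2}-\mathcal J=\oint\frac{\chi\Xi-\Xi(1)}{|C|^2}+\oint\frac{(1-\chi)\Xi}{|C|^2}.$$

We have $\chi\Xi\to0$ in $C^4$. By (3.1), the first integral and its $c$-derivative tend to zero.

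In the second integral the kernel is smooth up to $c=1$. Moreover $\Xi-|Y|^2\to0$ in $L^1$, and $|Y|^2$ concentrates at $-1$. So this integral equals $\mu/(1+c)^2+o^*(1)$, and the same holds after one differentiation in $c$.

The same argument applies to $\partial_x\Xi$ and $\partial_y\Xi$, which contain no term $|Y|^2$. This proves (5.5) with its derivatives.

Finally let $|\nabla W|\le1$. The $c$-derivative of (5.5) shows that $\tilde x/(1-c^2)$ is bounded. Applying the same splitting to $\operatorname{Re}\{(QH+Y)\bar Y\}$ gives

$$\tfrac12\nabla_aW\cdot E=\frac{10\,\tilde x\,Y(1)}{1-c^2}+\frac\mu{(1+c)^2}+o^*(1).$$

The left side and $Y(1)$ tend to zero, so $\mu$ does too. ∎

## Appendix B. Proof of Lemma 6.1

Let $b_n=\lceil n^{1/4}\rceil$. The process $Z$ is linear, with geometrically decaying coefficients and moments of all orders. Burkholder's inequality, applied to its martingale projections, shows that every $L^s$ norm of $\sum_{l=1}^b(Z_{l-i}Z_{l-j}-r_{i-j})$ is $O(\sqrt b)$, uniformly in $i$ and $j$. By Borel–Cantelli, almost surely for all large $n$,

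$$|Z_n|\le n^\nu,\qquad\max_{0\le i,j\le b_n}\Big|\frac1{b_n}\sum_{l=n+1}^{n+b_n}Z_{l-i}Z_{l-j}-r_{i-j}\Big|\le n^{-1/9}.\tag{B.1}$$

The rest of the argument is deterministic. Below, $K$ does not depend on $\nu$, and $\nu$ is chosen small at the end.

Let $X_n$ collect the last $q$ values of $(\varepsilon,\psi)$, and let $\mathbf Z_n=(Z_n,\dots,Z_{n-p})$. Then (2.1) reads

$$X_n=F(\theta_{n-1})X_{n-1}+L(\theta_{n-1})\mathbf Z_n,$$

where $F$ and $L$ are affine and $\det(I-zF)$ is a power of $C(z)$.

Put $\delta=m^{-\nu}\ge n^{-\nu}$. On $\mathcal D_{\delta/2}$ we have $|C|\ge\delta/4$ for $|z|\le1+\delta/K$. Cauchy's estimate then gives $|F^j|\le K\delta^{-K}e^{-j\delta/K}$. In particular $|F^\ell|\le n^{-10}$ for $\ell=\lceil n^{2\nu}\rceil$ and $n$ large.

Freeze $F$ and $L$ at some $\theta\in\mathcal D_{\delta/2}$. Then

$$X_n=\sum_{j<\ell}F^jL\mathbf Z_{n-j}+F^\ell X_{n-\ell}+\sum_{j<\ell}F^j\,O\big(|\theta_{n-j-1}-\theta|\,(|X_{n-j-1}|+|\mathbf Z_{n-j}|)\big).\tag{B.2}$$

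If $n<m+\ell$, the sums stop at time $m$ and the middle term is absent. The first sum is at most $Kn^{K\nu}$.

Take $\theta=\theta_{n-1}$ in (B.2). For $\nu$ small, induction on $n$ gives

$$|X_n|\le n^{(K+1)\nu},\qquad|\vartheta_n-\vartheta_{n-1}|\le n^{-9/10},\tag{B.3}$$

as long as the preceding iterates lie in $\mathcal D_{\delta/2}$.

Cut time into consecutive blocks $(n,n+b_n]$. If the run ends or leaves $\mathcal D_\delta$ inside a block, complete that block with the untruncated recursion. By (B.3), this continuation stays in $\mathcal D_{\delta/2}$.

On each block, apply (B.2) with $\theta$ frozen at the start of the block. The last two terms are $O(n^{-1/2})$. By (B.1), the block average of $X_lX_l^\top$ differs from its stationary mean at $\theta$ by $O(n^{-1/9+K\nu})$. The first $\ell$ steps after time $m$ contribute less than this.

The functions $\nabla W$, $G$ and $R^{\pm1}$, together with their first derivatives, are $O(n^{K\nu})$ on $\mathcal D_{\delta/2}$. Also $\gamma_l/\gamma_n=1+O(n^{-3/4})$ on a block. So the linear interpolation of the iterates between block ends satisfies Definition 2.1, with errors $O(n^{-1/9+K\nu})\le m^{-\nu}$. By (B.3), it stays within $n^{-1/2}$ of the iterates. This proves (i).

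For (ii), a run that never ends stays in a fixed $\mathcal D_\delta$ and has increments at most $n^{-1/2}$. For large $n$, (B.2) gives

$$|X_n|\le Kn^{K\nu}+\tfrac12\max_{n-\ell\le j<n}|X_j| .$$

So (B.3) eventually holds, and the block argument applies unchanged. ∎
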